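# Ordinal Graphical Models: How Many Categories Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probit graphical model, ordinal responses arise by cutting each coordinate of a latent Gaussian vector at $M$ thresholds. Known estimators of the latent precision matrix have entrywise error of order $\sqrt{\log p/n}$, but their guarantees do not say what is gained from a finer response scale. We study this question for graphs of degree $d$ and latent correlation matrices with eigenvalues at least $1/K$, and find two regimes. When $M\lesssim\sqrt{K/\log d}$, the minimax sample size for a small normalized error $\kappa$ on the best common scale is of order $(dK/M^2)^2\kappa^{-2}\log p$. The sample size $\kappa^{-2}\log p$ of unquantized data is reached with order $\sqrt K\log\log d$ thresholds, and this many are necessary once $K$ and $d$ exceed a constant. The results require neither incoherence nor an upper bound on the eigenvalues. We also give a linear programming estimator for general thresholds, whose guarantee improves on existing ones by a factor of up to $M^4$ in sample size.

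## 1. Introduction

Survey answers, ratings and clinical grades are recorded on ordered scales with a limited number of categories. A standard model treats such responses as quantized coordinates of a Gaussian vector. The zeros of the latent precision matrix $\Omega$ then define a conditional independence graph, and the task is to estimate $\Omega$ and this graph from the categories alone. Whoever designs the scale would like to know how much information the categories discard.

Earlier work falls into two groups. The first estimates latent correlations pair by pair and passes them to a Gaussian method. Theorem 4 of Suggala, Yang & Ravikumar (2017), our starting point, uses polychoric correlations and the graphical lasso. For known thresholds and $n\gtrsim d^2\log p'$, where $p'=\max\{n,p\}$, it gives entrywise error $O(\sqrt{\log p'/n})$ and graph recovery. It assumes incoherence, correlations bounded away from $\pm1$, a lower bound on cell probabilities, and regularity of the likelihood. Its constants depend on $M$ and on matrix norms of the model.

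For binary data with unknown thresholds, Fan et al. (2017) avoid incoherence and obtain error $O(|||\Omega|||_\infty^2\sqrt{\log p/n})$, where $|||\cdot|||_\infty$ is the largest absolute row sum. Feng & Ning (2019), Göbler et al. (2024) and Lee & Gu (2026) treat ordinal, mixed and latent class data. To our knowledge, none of these guarantees improves with the number of categories.

The second group observes the Gaussian vector itself. Ren et al. (2015) find the optimal entrywise rate for bounded spectra. Misra et al. (2020) recover the graph by exhaustive search, with a sample size that does not depend on the condition number. It is not known how fine a scale must be for ordinal data to share this property. Classical corrections for rounding (see Schneeweiss et al., 2010) concern fixed dimension. Work on quantized covariance estimation mostly uses signs or random dithering (Dirksen et al., 2022; Chen et al., 2022).

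In this paper we connect the two groups through matching upper and lower bounds. As in the theorem we improve, the thresholds are known.

- For general thresholds, we replace the leading factor $|||\Omega|||_\infty^2$ by $\max_j\Omega_{jj}+h^2|||\Omega|||_\infty^2$. Here $h$ measures the rounding error and can be of order $1/M$.
- For coarse scales, we find the minimax sample size up to universal constants, jointly in $p,d,K,M$ and $\kappa$.
- We show that the number of categories needed to match unquantized data is of order $\sqrt K\log\log d$.

Treating rounding as independent noise would suggest a cost of $(1+K/M^2)^2$ in sample size. This is correct for bounded degree, but on coarse scales it is too small by a factor $d^2$.

## 2. Estimation in Latent Quantized Models

### 2.1. Probit Graphical Model

Let $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a $p\times p$ correlation matrix. Coordinate $j$ has $M\ge1$ known finite thresholds, which cut $\mathbb R$ into $M+1$ cells. The variable $Y_j$ is the index of the cell containing $Z_j$. We observe $n$ independent copies of $Y$.

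Write $\Omega=\Sigma^{-1}$, with columns $\omega_j=\Omega e_j$. For $d\ge1$, let $\mathcal G(p,d,K)$ be the set of correlation matrices with $\Sigma\succeq I/K$ whose inverse has at most $d$ off-diagonal nonzeros per row. We measure error on the scale of partial correlations:
$$\mathrm{Err}(\widehat\Omega)=\max_{j,k}\frac{|\widehat\Omega_{jk}-\Omega_{jk}|}{\sqrt{\Omega_{jj}\Omega_{kk}}}.$$

This loss controls graph recovery. Suppose $\mathrm{Err}\le\kappa/4$ with $\kappa\le1$, and keep the pairs with $|\widehat\Omega_{jk}|>\frac\kappa2(\widehat\Omega_{jj}\widehat\Omega_{kk})^{1/2}$. The resulting graph has no false edge, and it contains every edge whose partial correlation has magnitude at least $\kappa$.

We code the categories by the scores
$$X_j=\frac{\mathbb E[Z_j\mid Y_j]}{\operatorname{Var}(\mathbb E[Z_j\mid Y_j])},\qquad\text{and set}\qquad h=\max_j\|X_j-Z_j\|_{L^4}.$$
The scores and $h$ are computable from the thresholds. Let $a_{jl}$ be the coefficients of $X_j$ in the orthonormal Hermite basis, so that $a_{j0}=0$ and $a_{j1}=1$. By Mehler's formula, $\mathbb EX_jX_k=\psi_{jk}(\Sigma_{jk})$, where
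$$\psi_{jk}(t)=t+b_{jk}(t),\qquad b_{jk}(t)=\sum_{l\ge2}a_{jl}a_{kl}t^l,\qquad |b'_{jk}(t)|\le\frac{h^2}{1-|t|}.\tag{1}$$
The last bound uses $\sum_{l\ge2}|a_{jl}a_{kl}|\le h^2$ and $l|t|^{l-1}\le1/(1-|t|)$. Thus $\mathbb EXX^\top=\Sigma+B$ with $B_{jk}=b_{jk}(\Sigma_{jk})$.

Throughout, we write
$$r=\sqrt{\log p/n},\qquad \Lambda=1+h^2dK,\qquad \|x\|_S^2=x^\top Sx.$$

### 2.2. A Corrected Estimation Method

Take $n$ even and split the sample into two halves. The second half is used only in Step 2 below.

We write $\mathrm{MoM}(\cdot)$ for the median of the means of $L$ equal groups of observations (see Lugosi & Mendelson, 2019). Unless stated otherwise, $L$ is the smallest odd integer above $64\log p$. The tuning constants $C_1,C_2,C_3$ are sufficiently large, and $\delta$ comes from condition (A-1) below. If a feasibility problem has no solution, the output is arbitrary.

#### 2.2.1. Estimation of the Rounding Bias

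For $j<k$ and $s=\pm1$, put
$$\widehat\psi_s=\tfrac s2\left\{\mathbb EX_j^2+\mathbb EX_k^2-\mathrm{MoM}\big((X_j-sX_k)^2\big)\right\}.$$
Let $\widetilde\Sigma_{jk}=\widetilde\Sigma_{kj}$ be any $t\in[-1+\delta,1-\delta]$ such that
$$|\widehat\psi_s-\psi_{jk}(t)|\le C_1r(1-st+h^2)\quad\text{for both }s=\pm1.\tag{2}$$
This is a one-dimensional search. Set $\widetilde\Sigma_{jj}=1$ and $\widehat B_{jk}=b_{jk}(\widetilde\Sigma_{jk})$ for all $j,k$.

#### 2.2.2. Estimation of the Latent Precision Matrix

**Step 1:** We compute a pilot estimate $\hat u_j$ of each column $\omega_j$ in one of two ways.

The *linear programming pilot* minimizes $t$ subject to
$$\|u\|_1\le t,\qquad \|\widetilde\Sigma u-e_j\|_\infty\le C_2rt.$$
This is CLIME (Cai et al., 2011) with a constraint of the type used by Rosenbaum & Tsybakov (2010).

The *search pilot* requires $d$ and $K$, and adapts the support testing of Misra et al. (2020). Let
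$$\widehat Q(x)=\mathrm{MoM}\big((x^\top X)^2\big)-x^\top\widehat Bx,\qquad \varepsilon=C_3\Lambda\sqrt d\,r,$$
where the number of groups is now a large constant multiple of $d\log p$. For each index set $A$ with $|A|\le2d+2$, choose a correlation matrix $S_A\succeq I/K$ such that
$$|x^\top S_Ax-\widehat Q(x)|\le\varepsilon\,x^\top S_Ax\quad\text{for all }x\in\mathbb R^A.\tag{3}$$
Then let $\hat u_j$ be any vector $u$ with at most $d+1$ nonzeros such that
$$\|u-S_A^{-1}e_j\|_{S_A}\le3\varepsilon\|u\|_{S_A}\quad\text{for all such }A\supseteq\operatorname{supp}(u)\cup\{j\}.\tag{4}$$

**Step 2:** We debias the pilots as in Janková & van de Geer (2015):
$$\widehat\Omega_{jk}=e_k^\top\hat u_j+e_j^\top\hat u_k-\widehat G_{jk},$$
where $\widehat G_{jk}$ estimates $\hat u_j^\top\Sigma\hat u_k$. The *moment correction* uses
$$\widehat G_{jk}=\mathrm{MoM}\big((\hat u_j^\top X)(\hat u_k^\top X)\big)-\hat u_j^\top\widehat B\hat u_k.$$

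The *likelihood correction* follows the search pilot and is a robust Fisher scoring step. Let $A=\operatorname{supp}(\hat u_j)\cup\operatorname{supp}(\hat u_k)$ and $S=S_A$, and let $\mathbb E_S$ denote expectation when $Z_A\sim\mathcal N(0,S)$. Let $\mathcal Q\subset L^2(\mathcal N(0,S))$ be the space of centered quadratic forms $z^\top Qz-\operatorname{tr}(QS)$, with orthogonal projection $\Pi$. We solve the linear system
$$\Pi\,\mathbb E_S[q\mid Y_A]=(\hat u_j^\top z)(\hat u_k^\top z)-\hat u_j^\top S\hat u_k\tag{5}$$
for $q\in\mathcal Q$, and set $\widehat G_{jk}=\hat u_j^\top S\hat u_k+\mathrm{MoM}(\mathbb E_S[q\mid Y_A])$.

### 2.3. Theoretical Properties

We use two conditions. In the second, $\eta_0>0$ is a small universal constant fixed in Appendix C.

**(A-1)** There are known $\delta\in[0,1)$ and $c_0\in(0,1]$ such that $h\le1/c_0$ and, for all $j\ne k$, $|\Sigma_{jk}|\le1-\delta$ and $\psi_{jk}'\ge c_0$ on $(-1+\delta,1-\delta)$.

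**(A-2)** For every coordinate and every $|z|\le T:=\sqrt{2\log(d/\eta_0)}$, the cell containing $z$ has length at most $\eta_0(1+|z|)/\sqrt K$.

Condition (A-2) is needed only in Theorem 2. It allows the cells to widen geometrically in the tails. Condition (A-1) is weaker than the assumptions of Suggala et al. (2017), and on a symmetric common scale it places no restriction on $\Sigma$.

**Proposition 1.**

*(a) If all coordinates share thresholds that are symmetric about $0$, then (A-1) holds for every $\Sigma$, with $\delta=0$ and $c_0=\min\{1,1/h\}$.*

*(b) Suppose $|\Sigma_{jk}|\le1-\delta<1$ for $j\ne k$ and every category has probability at least $1/\gamma$, as implied by condition (C-2) of Suggala et al. Then (A-1) holds with $c_0$ depending only on $\delta$ and $\gamma$.*

*(c) If the thresholds of every coordinate include the logistic grid $\{\log\frac a{m+1-a}:1\le a\le m\}$, then $h\le C/m$ for a universal $C$.*

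*(d) The constants $K_{\Sigma^*},K_{\Gamma^*}$ of Suggala et al. satisfy $|||\Omega|||_\infty\le K_{\Sigma^*}K_{\Gamma^*}$.*

In the next two theorems, $C$ depends only on $c_0$.

**Theorem 1.** *Let $\Sigma\in\mathcal G(p,d,K)$, assume (A-1), and use the moment correction. Each of the following holds with probability at least $1-1/p$.*

*(a) With the linear programming pilot and $n\ge C\log p$, for all $j,k$,*
$$|\widehat\Omega_{jk}-\Omega_{jk}|\le Cr\sqrt{V_jV_k},\qquad V_j=\Omega_{jj}+\big(h^2+\min\{1,dKr\}\big)\|\omega_j\|_1^2.$$

*(b) With the search pilot and $n\ge Cd\Lambda^2\log p$,*
$$\mathrm{Err}(\widehat\Omega)\le C(\Lambda r+d\Lambda^2r^2).$$

By Proposition 1(b) and (d), part (a) yields the rate in Theorem 4 of Suggala et al., and graph recovery after thresholding. It does so without incoherence, their likelihood condition (C-3), or the factor $d^2$ in the sample size. For binary data, that much also follows from Fan et al. (2017).

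The new feature is the factor $h^2$. Once $n\ge d^2K^2h^{-4}\log p$, the error in part (a) is at most $C(\max_j\Omega_{jj}+h^2|||\Omega|||_\infty^2)r$. In part (b), the conditioning enters only through $h^2K$.

On a fine scale, the likelihood correction removes $\Lambda$ from the leading term altogether.

**Theorem 2.** *Let $\Sigma\in\mathcal G(p,d,K)$, assume (A-1) and (A-2), and use the search pilot with the likelihood correction. If $n\ge Cd^2\Lambda^2\log p$, then with probability at least $1-1/p$,*
$$\mathrm{Err}(\widehat\Omega)\le C(r+d^2\Lambda^2r^2).$$

**Proof Sketch:** Although the entries of $\Sigma$ are estimated only to accuracy $r$, the constraints (2) determine those of $B$ to accuracy $h^2r$. This holds even for nearly collinear pairs. The moment correction therefore preserves the cancellation in $\omega_j^\top Z$, which an entrywise bound on $\widetilde\Sigma-\Sigma$ loses. For Theorem 2, we show that under (A-2) the categories of any $2d+2$ coordinates retain half of the Gaussian Fisher information about their covariance, in every direction. Complete proofs are in Appendices A–C.

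## 3. The Price of a Coarse Scale

### 3.1. Lower Bounds

From here on, all coordinates share one set of thresholds, as the items of a questionnaire share one response scale. The constants $c,C,d_0$ in this section are universal.

**Theorem 3.** *Let $d\ge d_0$, $p\ge d^2$, $K\ge2$ and $\kappa\le c$, and fix any $M$ common thresholds. Suppose an estimator satisfies $\mathrm{Err}\le\kappa$ with probability at least $1/2$ for every $\Sigma\in\mathcal G(p,d,K)$. Then*
$$n\ge cF\kappa^{-2}\log p$$
*for each of the following values of $F$:*

*(a) $F=1$;*

*(b) $F=(dK/M^2)^2$, if $M^2\le K/(72\log d)$;*

*(c) $F=d^{\frac12\exp(-300M/\sqrt K)}$, if $K\ge10^4$ and $M\le\frac1{600}\sqrt K\log\log d$.*

*The same bounds hold for finding all edges with partial correlation of magnitude at least $\kappa$ while reporting no false edge.*

**Proof Sketch:** We form blocks of noisy copies of latent factors, and let one edge depend on a nearly exact linear relation among the factors. If a factor lies well inside a cell, its whole block falls in that cell, and averaging over the block does not reduce the rounding error. Geometrically decreasing block sizes ensure that this almost always happens to some block of substantial weight. See Appendix D for the proof.

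### 3.2. Minimax Sample Size

Let $n^*(M)$ be the smallest $n$ at which some common scale with at most $M$ thresholds, together with some estimator, achieves $\mathrm{Err}\le\kappa$ with probability at least $1-1/p$ throughout $\mathcal G(p,d,K)$.

**Corollary 1.** *Let $d\ge d_0$, $p\ge d^2$ and $K\ge10^4$.*

*(i) If $\kappa\le1/d$ and $M^2\le K/(72\log d)$, then*
$$n^*(M)\asymp\Big(\frac{dK}{M^2}\Big)^2\,\frac{\log p}{\kappa^2}.$$

*(ii) If $\kappa\le d^{-4}$, then*
$$n^*(M)\asymp\frac{\log p}{\kappa^2}\quad\text{for }M\ge C\sqrt K\log\log d,$$
$$n^*(M)\ge c\,e^{\frac12\sqrt{\log d}}\,\frac{\log p}{\kappa^2}\quad\text{for }M\le\tfrac1{600}\sqrt K\log\log d.$$

*(iii) If $\kappa\le1/d$, then $n^*(M)\asymp(1+K/M^2)^2\kappa^{-2}\log p$ for every $M$, with constants depending only on $d$.*

*The constants in (i) and (ii) are universal. When also $\kappa\le M^{-4}$, the linear programming estimator attains (i).*

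Some questions remain open. For growing $d$, we do not determine the exact order of $n^*(M)$ when $M$ lies between $\sqrt{K/\log d}$ and $\sqrt K\log\log d$. The search pilot examines $p^{O(d)}$ sets. Our lower bounds allow edges weaker than $\kappa$, so they do not cover the smaller class in which all edges are strong. They apply unchanged to unknown thresholds, but our upper bounds use the thresholds.

## References

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

Bobkov, S. G., Chistyakov, G. P., and Götze, F. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 159, 2014. arXiv:1204.6650.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

Cai, T., Liu, W., and Luo, X. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

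Chen, J., Ng, M. K., and Wang, D. Quantizing heavy-tailed data in statistical estimation. arXiv:2212.14562, 2022.

Dirksen, S., Maly, J., and Rauhut, H. Covariance estimation under one-bit quantization. *Annals of Statistics*, 50, 2022.

Fan, J., Liu, H., Ning, Y., and Zou, H. High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B*, 79, 2017.

Feng, H. and Ning, Y. High-dimensional mixed graphical model with ordinal data: Parameter estimation and statistical inference. In *AISTATS*, 2019.

Göbler, K., Drton, M., Mukherjee, S., and Miloschewski, A. High-dimensional undirected graphical models for arbitrary mixed data. *Electronic Journal of Statistics*, 18, 2024.

Janková, J. and van de Geer, S. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9, 2015.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

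Lee, S. and Gu, Y. Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.

Lugosi, G. and Mendelson, S. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

Misra, S., Vuffray, M., and Lokhov, A. Y. Information theoretic optimal learning of Gaussian graphical models. In *COLT*, 2020.

Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43, 2015.

Rosenbaum, M. and Tsybakov, A. B. Sparse recovery under matrix uncertainty. *Annals of Statistics*, 38, 2010.

Schneeweiss, H., Komlos, J., and Ahmad, A. S. Symmetric and asymmetric rounding: A review and some new results. *AStA Advances in Statistical Analysis*, 94, 2010.

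Suggala, A. S., Yang, E., and Ravikumar, P. Ordinal graphical models: A tale of two approaches. In *ICML*, 2017.

## Appendix A. Proof of Proposition 1

Let $\phi$ be the standard normal density and $\phi_t$ the standard bivariate normal density with correlation $t$. We use the identity $\partial_t\phi_t(x,x')=\partial_x\partial_{x'}\phi_t(x,x')$ (Plackett, 1954).

Put $v_j=\operatorname{Var}(\mathbb E[Z_j\mid Y_j])\le1$. For any threshold $\theta$ of coordinate $j$, we have $\operatorname{Cov}(Z_j,\mathbf 1\{Z_j>\theta\})=\phi(\theta)$. Cauchy–Schwarz therefore gives $v_j\ge4\phi(\theta)^2$.

**(a)** The common score is an odd function of $Z_j$. Hence $\psi_{jk}'(t)=1+\sum_{l\ge3\text{ odd}}l\,a_{jl}^2t^{l-1}\ge1$.

**(b)** The thresholds lie in a bounded interval determined by $\gamma$. This bounds $v_j$ below and $h$ above. The score $X_j$ is an increasing step function of $Z_j$ with variance $1/v_j\ge1$, so its jumps sum to at least $2$. By Plackett's identity, $\psi_{jk}'(t)$ is the sum, over pairs of thresholds $(\theta,\theta')$, of the product of the two jumps and $\phi_t(\theta,\theta')$. This is bounded below in terms of $\delta$ and $\gamma$.

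**(c)** Drop the index $j$. Let $g(Y)$ be the point nearest $0$ in the closure of the logistic grid cell containing $Z$. The logistic distribution function changes by at most $1/(m+1)$ between $g(Y)$ and $Z$, and its derivative there is at least $e^{-|Z|}/4$. Hence $|Z-g(Y)|\le4e^{|Z|}/(m+1)$, and
$$\|Z-\mathbb E[Z\mid Y]\|_{L^4}\le2\|Z-g(Y)\|_{L^4}\le C/m.$$
It follows that $1-v\le C/m^2$. The grid has a point in $[-1,1]$, so $v\ge4\phi(1)^2$. The claim now follows from $X-Z=\{\mathbb E[Z\mid Y]-Z+(1-v)Z\}/v$.

**(d)** By definition, $K_{\Sigma^*}=|||\Sigma|||_\infty$ and $K_{\Gamma^*}=|||(\Gamma_{\mathcal S\mathcal S})^{-1}|||_\infty$, where $\Gamma=\Sigma\otimes\Sigma$ and $\mathcal S$ is the support of $\Omega$. The matrix $\omega_je_j^\top$ is supported in $\mathcal S$. The operator $\Gamma$ maps it to $e_j(\Sigma e_j)^\top$, whose entrywise $\ell_1$ norm is at most $K_{\Sigma^*}$. Since $(\Gamma_{\mathcal S\mathcal S})^{-1}$ is symmetric, its $\ell_1\to\ell_1$ norm is $K_{\Gamma^*}$. Thus $\|\omega_j\|_1\le K_{\Sigma^*}K_{\Gamma^*}$. ∎

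## Appendix B. Proof of Theorem 1

We use the following consequence of Hoeffding's inequality.

> **Majority bound.** If $L$ independent events each have probability at least $3/4$, then more than half of them occur with probability at least $1-e^{-L/8}$.

With Chebyshev's inequality and our default $L$, it gives, for any square-integrable statistic $U$,
$$\mathbb P\big(|\mathrm{MoM}(U)-\mathbb EU|>Cr\,\mathrm{sd}(U)\big)\le p^{-8}.\tag{6}$$

Define $\|x\|_*=\|x\|_\Sigma+h\|x\|_1$. Minkowski's inequality gives $\|x^\top X\|_{L^4}\le2\|x\|_*$, so
$$\mathrm{sd}\big((x^\top X)(y^\top X)\big)\le4\|x\|_*\|y\|_*.\tag{7}$$
If $x$ has at most $2d+2$ nonzeros, then $\|x\|_1^2\le4dK\|x\|_\Sigma^2$, and hence
$$\|x\|_*^2\le C\Lambda\|x\|_\Sigma^2.\tag{8}$$

**Lemma 1.** *If $n\ge C\log p$, then with probability at least $1-1/(3p)$,*
$$\max_{j,k}|\widetilde\Sigma_{jk}-\Sigma_{jk}|\le C_2r,\qquad\max_{j,k}|\widehat B_{jk}-B_{jk}|\le Ch^2r.$$

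*Proof.* The diagonal entries are exact. Fix $j\ne k$, drop these indices, and write $\rho=\Sigma_{jk}$. We have $\|X_j-sX_k\|_{L^4}^2\le C(1-s\rho+h^2)$. By (6) and a union bound, $t=\rho$ satisfies (2) for all pairs with the stated probability.

Let $t$ be any solution of (2). Put $\eta=1-|\rho|$ and $\lambda=C_1r$, so that $\lambda\le c_0/16$ by the condition on $n$. Choosing $s$ with $s\rho=|\rho|$ gives
$$c_0|t-\rho|\le|\psi(t)-\psi(\rho)|\le\lambda(2\eta+2h^2+|t-\rho|).$$
Therefore
$$|\psi(t)-\psi(\rho)|\le4\lambda(\eta+h^2),\qquad|t-\rho|\le4\lambda(\eta+h^2)/c_0.$$
This proves the first claim.

If $\eta\le h^2$, the second claim follows from $b(t)=\psi(t)-t$. If $\eta>h^2$, then $|t-\rho|\le8\lambda\eta/c_0\le\eta/2$. By (1), $|b'|\le2h^2/\eta$ between $t$ and $\rho$. Hence $|b(t)-b(\rho)|\le16\lambda h^2/c_0$. ∎

**Lemma 2.** *Let $n\ge Cd\Lambda^2\log p$, so that $\varepsilon\le1/6$. With probability at least $1-2/(3p)$, the conclusion of Lemma 1 holds, the search pilot exists, and for all $j$, all $|A|\le2d+2$ and all $x,y\in\mathbb R^A$,*
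$$|x^\top(S_A-\Sigma_A)y|\le3\varepsilon\|x\|_{S_A}\|y\|_{S_A},\qquad\|\hat u_j-\omega_j\|_\Sigma\le C\varepsilon\sqrt{\Omega_{jj}}.\tag{9}$$

*Proof.* Fix $A$ and let $a=|A|$. For group $i$, let $E_i$ be the empirical second moment matrix of $\Sigma_A^{-1/2}X_A$ minus its expectation. By (7) and (8), for Euclidean unit vectors $x,y$,
$$\operatorname{Var}(x^\top E_iy)\le\varsigma^2:=C\Lambda^2dr^2.$$
In particular, $\mathbb E\|E_i\|_F^2\le a^2\varsigma^2$. For fixed $x$, the inequalities $|x^\top E_ix|\le3\varsigma$ and $\|E_i\|_F\le3a\varsigma$ thus hold together with probability at least $7/9$.

Take a $(1/a)$-net of the unit sphere with at most $(3a)^a$ points. There are at most $p^{Cd}$ pairs of a set $A$ and a net point $x$. By the majority bound, except with probability $1/(3p)$, both inequalities hold on a majority of groups for every such pair. Given any unit $y$, the groups that are good for its nearest net point satisfy $|y^\top E_iy|\le3\varsigma+(2/a)3a\varsigma=9\varsigma$.

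Taking medians and applying Lemma 1 and (8), we obtain
$$|\widehat Q(x)-\|x\|_\Sigma^2|\le\varepsilon\|x\|_\Sigma^2$$
for all $x$ with at most $2d+2$ nonzeros. Thus $\Sigma_A$ satisfies (3). For any solution $S_A$, the two quadratic forms agree within a factor $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. This gives the first part of (9).

If $A\supseteq\operatorname{supp}(\omega_j)$, then $S_A\omega_j-e_j=(S_A-\Sigma_A)\omega_j$. So $\omega_j$ satisfies (4). Applying (4) to both $\hat u_j$ and $\omega_j$, with $A$ the union of their supports, gives
$$\|\hat u_j-\omega_j\|_{S_A}\le3\varepsilon\big(2\|\omega_j\|_{S_A}+\|\hat u_j-\omega_j\|_{S_A}\big).$$
Rearranging and using $\|\omega_j\|_\Sigma^2=\Omega_{jj}$ completes the proof. ∎

**Proof of Theorem 1.** Put $x_j=\hat u_j-\omega_j$. Expanding $x_j^\top\Sigma x_k$ gives the identity
$$\widehat\Omega_{jk}-\Omega_{jk}=\big(\hat u_j^\top\Sigma\hat u_k-\widehat G_{jk}\big)-x_j^\top\Sigma x_k.\tag{10}$$
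Condition on the first half of the sample. By (6), (7) and Lemma 1, except with probability $1/(3p)$, for all $j,k$,
$$|\widehat\Omega_{jk}-\Omega_{jk}|\le Cr\|\hat u_j\|_*\|\hat u_k\|_*+\|x_j\|_\Sigma\|x_k\|_\Sigma.\tag{11}$$
Part (b) follows from (8), (9) and (11).

For part (a), Lemma 1 shows that $(u,t)=(\omega_j,\|\omega_j\|_1)$ is feasible in the linear program. Hence
$$\|\hat u_j\|_1\le\|\omega_j\|_1,\qquad\|\Sigma x_j\|_\infty\le2C_2r\|\omega_j\|_1.$$
The first inequality implies that at least half of the $\ell_1$ mass of $x_j$ lies on $\operatorname{supp}(\omega_j)$. Consequently,
$$\|x_j\|_1\le2\min\big\{\|\omega_j\|_1,\sqrt{(d+1)K}\,\|x_j\|_\Sigma\big\}.$$
Since $\|x_j\|_\Sigma^2\le\|\Sigma x_j\|_\infty\|x_j\|_1$, we obtain
$$\|x_j\|_\Sigma^2\le Cr\min\{1,dKr\}\|\omega_j\|_1^2\le CrV_j.$$
Also $\|\hat u_j\|_*\le\sqrt{\Omega_{jj}}+\|x_j\|_\Sigma+h\|\omega_j\|_1\le C\sqrt{V_j}$. Substituting in (11) proves (a). ∎

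## Appendix C. Proof of Theorem 2

We use three standard facts.

1. **Brascamp & Lieb (1976).** Under a density proportional to $e^{-\Psi}$, with $\Psi$ smooth and $\nabla^2\Psi\succ0$, every smooth square-integrable $f$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f]$.
2. **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $q$ of degree at most two in Gaussian variables satisfies $\|q\|_{L^4}\le3\|q\|_{L^2}$.
3. **Poincaré inequality on an interval.** Under a unimodal density $g$ on an interval of length $w$, $\operatorname{Var}f\le w^2\mathbb E(f')^2$. Indeed, if $x_0$ is a mode, then $(f(x)-f(x_0))^2\le w|\int_{x_0}^x(f')^2|$. Now integrate, noting that the mass beyond a point $u$, on the side away from $x_0$, is at most $wg(u)$.

The next lemma is the main step. Splitting a Gaussian vector into independent noise and a field with a log-concave conditional law is a device of Bauerschmidt & Bodineau (2019).

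**Lemma 3.** *Assume (A-2), with $\eta_0$ a sufficiently small universal constant. Let $Z\sim\mathcal N(0,S)$ have at most $4d$ coordinates, where $S\succeq I/K$ is a correlation matrix. Then every centered quadratic form $q=q(Z)$ satisfies*
$$\mathbb E\big(\mathbb E[q\mid Y]^2\big)\ge\tfrac12\mathbb Eq^2.$$

*Proof.* We show that $\mathbb E\operatorname{Var}(q\mid Y)\le\frac12\mathbb Eq^2$.

*Truncated normals.* Let $\nu$ be the variance of a standard normal variable $\xi$ conditioned on an interval $[a,b]$ of length $l$. We claim that
$$1-\nu\ge e^{-4-l^2}.\tag{12}$$
If $a\ge2$, the conditional law of $\xi-a$ has a nonincreasing likelihood ratio with respect to the exponential law of rate $2$. Hence $\nu\le\mathbb E[(\xi-a)^2\mid\xi\in[a,b]]\le1/2$. The case $b\le-2$ is symmetric.

Otherwise $[a,b]\subset[-l-2,l+2]$, and the conditional density $g$ is at least $e^{-(l+2)^2/2}/l$ on $[a,b]$. With $\mu$ the conditional mean, integration by parts gives
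$$1-\nu=(b-\mu)g(b)+(\mu-a)g(a)\ge e^{-(l+2)^2/2}.$$
This proves (12).

*A Poincaré inequality on a box.* Put $\sigma^2=1/(2K)$. Write $Z=W+\sigma\xi$, where $W\sim\mathcal N(0,S-\sigma^2I)$ and $\xi\sim\mathcal N(0,I)$ are independent. Fix a value $y$ of $Y$ whose cells have finite lengths $w_j$.

Given $(W,y)$, the $Z_j$ are independent truncated normals. Denote their variances by $\sigma^2\nu_j$, and set $\alpha_j=w_j^2\,\mathbb E[(\partial_jq)^2\mid W,y]$. Fact 3 and the Efron–Stein inequality give
$$\operatorname{Var}(q\mid W,y)\le\sum_j\alpha_j.$$

Let $f(W)=\mathbb E[q\mid W,y]$. Then $\partial_jf=\sigma^{-2}\operatorname{Cov}(q,Z_j\mid W,y)$. Conditioning further on the other coordinates of $Z$, and using Cauchy–Schwarz and Fact 3, we get $(\partial_jf)^2\le\sigma^{-2}\nu_j\alpha_j$.

The negative log-density of $W$ given $y$ has Hessian
$$(S-\sigma^2I)^{-1}+\sigma^{-2}\operatorname{diag}(1-\nu_j).$$
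Fact 1 therefore gives $\operatorname{Var}(f\mid y)\le\sum_j\mathbb E[\alpha_j\nu_j/(1-\nu_j)\mid y]$. By the law of total variance and (12),
$$\operatorname{Var}(q\mid y)\le\sum_j\mathbb E\Big[\frac{\alpha_j}{1-\nu_j}\,\Big|\,y\Big]\le e^4\sum_jw_j^2e^{2Kw_j^2}\,\mathbb E[(\partial_jq)^2\mid y].\tag{13}$$

*Averaging over boxes.* Let $\mathcal E$ be the event that every observed cell meets $[-T,T]$. On $\mathcal E$, condition (A-2) gives $w_j\le\eta_0(1+|Z_j|)/\sqrt K$. Each $\partial_jq$ is a centered Gaussian variable. For $\eta_0\le1/10$, (13) and Cauchy–Schwarz thus give
$$\mathbb E[\operatorname{Var}(q\mid Y)\mathbf 1_{\mathcal E}]\le\frac{C\eta_0^2}K\,\mathbb E\|\nabla q\|_2^2\le C\eta_0^2\,\mathbb E\|\nabla q\|_S^2=2C\eta_0^2\,\mathbb Eq^2,$$
with $C$ universal.

Finally, $\mathbb P(\mathcal E^c)\le4de^{-T^2/2}=4\eta_0$. By Fact 2,
$$\mathbb E[\operatorname{Var}(q\mid Y)\mathbf 1_{\mathcal E^c}]\le\mathbb E[q^2\mathbf 1_{\mathcal E^c}]\le18\sqrt{\eta_0}\,\mathbb Eq^2.$$
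Fix $\eta_0$ so that the two coefficients sum to at most $1/2$. ∎

**Proof of Theorem 2.** Condition on the first half of the sample and on the event of Lemma 2. Fix $j,k$. Norms and inner products of functions below refer to $\mathcal N(0,S)$. Let $q_0$ be the right side of (5). By (9), $\|q_0\|_{L^2}\le C\sqrt{\Omega_{jj}\Omega_{kk}}$.

By Lemma 3, the self-adjoint map $q\mapsto\Pi\,\mathbb E_S[q\mid Y_A]$ on $\mathcal Q$ has eigenvalues at least $1/2$. So (5) has a unique solution, and $\|q\|_{L^2}\le2\|q_0\|_{L^2}$. Put $g=\mathbb E_S[q\mid Y_A]$.

Let $\mathcal L$ be the density of $\mathcal N(0,\Sigma_A)$ with respect to $\mathcal N(0,S)$, and put $\Delta=S^{-1/2}\Sigma_AS^{-1/2}-I$. By (9) and the condition on $n$, we have $\|\Delta\|_F^2\le36d\varepsilon^2\le1/4$. Gaussian integration gives
$$\|\mathcal L\|_{L^2}^2=\det(I-\Delta^2)^{-1/2},\qquad\Pi\mathcal L=\tfrac12(x^\top\Delta x-\operatorname{tr}\Delta),\quad x=S^{-1/2}z.$$
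Consequently,
$$\|\mathcal L-1-\Pi\mathcal L\|_{L^2}^2=\det(I-\Delta^2)^{-1/2}-1-\tfrac12\|\Delta\|_F^2\le C\|\Delta\|_F^4.$$

We have $\langle g,1\rangle=0$ and $\langle g,\Pi\mathcal L\rangle=\langle q_0,\mathcal L\rangle=\hat u_j^\top(\Sigma_A-S)\hat u_k$. Since $\mathbb E_\Sigma g=\langle g,\mathcal L\rangle$,
$$|\hat u_j^\top S\hat u_k+\mathbb E_\Sigma g-\hat u_j^\top\Sigma\hat u_k|\le Cd\varepsilon^2\sqrt{\Omega_{jj}\Omega_{kk}}.$$
By Cauchy–Schwarz, Jensen's inequality and Fact 2,
$$\mathbb E_\Sigma g^2\le\|\mathcal L\|_{L^2}\|q\|_{L^4}^2\le C\Omega_{jj}\Omega_{kk}.$$
Apply (6) to $g$ and take a union bound over $j,k$. Then (9) and (10) give $\mathrm{Err}\le C(r+d\varepsilon^2)$, which is the claim. ∎

## Appendix D. Proof of Theorem 3

Notation introduced in this appendix is local to it. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### D.1. Reduction to Two Small Models

Suppose that two models on at most $d$ nodes have the following properties.

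- Both are correlation matrices with eigenvalues at least $1/K$.
- For a distinguished pair of nodes, the diagonal precision entries are at most $2$ in both models.
- The precision entry of that pair is $0$ in one model and has magnitude at least $5\kappa$ in the other.
- The two laws of $Y$ satisfy $H^2\le\zeta\le1$.

We claim that $n\ge\log p/(8\zeta)$ is then necessary for either task in Theorem 3.

Take $\lfloor p/d\rfloor\ge\sqrt p/2$ independent components, and choose the model of each by an independent fair coin. Make the remaining nodes isolated. The resulting matrix lies in $\mathcal G(p,d,K)$, and success in either task identifies all the coins.

By Le Cam's inequality, the Bayes error for one coin is at least $\frac14(1-\zeta/2)^{2n}\ge\frac14e^{-2n\zeta}$. The coins are independent given the data. If $n<\log p/(8\zeta)$, the probability of identifying all of them is therefore at most $\exp(-p^{1/4}/8)$. This is below $1/2$ since $p\ge d_0^2$, which proves the claim.

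For part (a), take two nodes with correlation $0$ or $t=10\kappa$. Their $H^2$ is at most the $\chi^2$ divergence of the latent laws, which is $t^2/(1-t^2)$.

### D.2. The Main Construction

Parts (b) and (c) follow from the next lemma, in which $C_*$ is a large universal constant.

**Lemma 4.** *Let $R\ge1$, and let $N,D$ be positive integers. Suppose that $(R,2R)$ contains at most $N$ thresholds, and that*
$$M\le DN,\qquad C_*e^{16R^2}\le D\le d/14,\qquad\log(2D)\le\frac{KR^2}{72N^2}.$$
*Then the conclusion of Theorem 3 holds with $F=\Lambda_0^2$, where $\Lambda_0=DKe^{-8R^2}/N^2$.*

For a variable $X$ with absolutely continuous density $f$, write $I(X)=\int\dot f^2/f$. Recall that $I(aX)=I(X)/a^2$, and that adding an independent variable does not increase $I$. We also use Proposition 4.1 of Bobkov et al. (2014): if independent variables $X_1,X_2,X_3$ have densities with finite total variations $T_1,T_2,T_3$, then
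$$I(X_1+X_2+X_3)\le\tfrac12(T_1T_2+T_1T_3+T_2T_3).\tag{14}$$

*Proof.* **Step 1: The two models.** Set
$$\sigma^2=1/K,\qquad\tau^2=1-\sigma^2,\qquad\eta=e^{-4R^2}/72,\qquad m=\lceil3\eta^{-1}\log D\rceil.$$
For $C_*$ large, $m\le D$ and $\eta D\ge60$. Define weights and block sizes by
$$c_i=\sqrt\eta\,(1-\eta/4)^{i-1},\qquad s_i=\lceil D\eta(1-\eta/4)^{i-1}\rceil\qquad(1\le i\le m).$$
For $i=m+1,m+2,m+3$, let $c_i=D^{-1/2}$ and $s_i=1$. Let $s_0=D$. Summing geometric series over $i\ge1$ gives
$$\tfrac12\le\sum c_i^2\le4,\qquad\sum\frac{c_i^2}{s_i}\le\frac7{\eta D},\qquad\sum s_i\le5D+3.$$
The first lower bound holds because each of the first $\lceil1/\eta\rceil$ terms is at least $\eta/2$.

Take independent variables $G_1,\dots,G_{m+3}\sim\mathcal N(0,\tau^2)$ and $U_1,U_2,V,\xi_{il}\sim\mathcal N(0,1)$. With $\epsilon^2=15/(\eta DK)$, put
$$G_0=\alpha\sum_{i\ge1}c_iG_i+\epsilon(U_1+V),$$
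where $\alpha>0$ is chosen so that $\operatorname{Var}G_0=\tau^2$. Since $2\epsilon^2/\tau^2\le1/2$, we have $1/8\le\alpha^2\le2$.

One half of the model consists of the coordinates
$$Z_{il}=G_i+\sigma\xi_{il}\quad(0\le i\le m+3,\ 1\le l\le s_i),\qquad U=(U_1+U_2)/\sqrt2.$$
The other half is a primed copy. The two halves are independent except that $\operatorname{Corr}(V,V')=t$. Our two models are $t=0$ and $t=100\kappa$.

There are at most $14D\le d$ coordinates, all of variance one. Each contains its own independent noise, of variance $1/K$ for $Z_{il}$ and $1/2$ for $U$ and $U'$. Hence $\Sigma\succeq I/K$ and $\Omega_{UU},\Omega_{U'U'}\le2$.

**Step 2: The edge.** Let $S$ be the covariance of one half and let $P=S^{-1}$. Let $y$ equal $\epsilon$ on block $0$ and zero elsewhere. The cross-covariance of the halves is $tyy^\top$. Since $S\succeq yy^\top$, we have $g:=y^\top Py\le1$. Block inversion gives
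$$\Omega_{UU'}=-\frac{t\,(Py)_U^2}{1-t^2g^2}.$$

Let $S_0$ be $S$ with $U$ deleted. The covariance of $U$ with the other coordinates of its half is $y/\sqrt2$. Therefore
$$(Py)_U=-P_{UU}\,y^\top S_0^{-1}y/\sqrt2,\qquad P_{UU}\ge1.$$

Consider the contrast of block means $x^\top Z=\bar Z_0-\alpha\sum c_i\bar Z_i$. It satisfies $x^\top y=\epsilon$ and
$$x^\top S_0x=2\epsilon^2+\sigma^2\Big(\frac1D+\alpha^2\sum\frac{c_i^2}{s_i}\Big)\le3\epsilon^2.$$
Thus $y^\top S_0^{-1}y\ge(x^\top y)^2/x^\top S_0x\ge1/3$. It follows that $|\Omega_{UU'}|\ge t/18\ge5\kappa$ in the second model, while $\Omega_{UU'}=0$ in the first.

**Step 3: Blocks that hide their factor.** Cut $(R,2R)$ into $2N$ intervals of length $3w$, where $w=R/(6N)$. At least $N$ of them have no threshold in their interior. Let $I_1,\dots,I_N$ be the middle thirds of $N$ such intervals. Let $\beta_a$ be the density $(2/w)\sin^2(\pi x/w)$ on $[0,w]$, translated to $I_a$. Its Fisher information is $4\pi^2/w^2$.

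Fix $1\le i\le m$. Given $G_i=x\in I_a$, all coordinates of block $i$ fall in the cell containing $I_a$ with probability at least $1-De^{-Kw^2/2}\ge1/2$. The density of $G_i$ on $(R,2R)$ is at least $e^{-4R^2}/3$. So the joint sub-density of $G_i=x$ and this event is at least
$$12\eta\ge(\eta/N)\beta_a(x).$$

We can therefore attach to each such block, independently, a label in $\{0,\dots,N\}$ with two properties. Each nonzero label has probability $\eta/N$. Given a label $a\ne0$, the categories of the block are constant and $G_i$ has density $\beta_a$.

**Step 4: Remaining information.** Let $\mathcal F$ consist of the labels, the categories of all blocks $i\ge1$, the noises $\xi_{0l}$, and $U_1,U_2$. Given $\mathcal F$, the factors $G_i$ with $i\ge1$ remain independent. Put $W=(\alpha/\epsilon)\sum c_iG_i$, and let $J$ be the Fisher information of its conditional law given $\mathcal F$.

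Block $i$ is the first with a nonzero label with probability $\eta(1-\eta)^{i-1}$. In that case $\sum c_lG_l$ has conditional information at most $4\pi^2/(w^2c_i^2)$. These cases contribute at most
$$\frac{4\pi^2}{w^2}\sum_{i\ge1}\Big(\frac{1-\eta}{(1-\eta/4)^2}\Big)^{i-1}\le\frac{4\pi^2}{w^2}\sum_{i\ge1}(1-\eta/2)^{i-1}=\frac{8\pi^2}{\eta w^2}$$
to its expected information.

All labels are zero with probability at most $e^{-\eta m}\le D^{-3}$. In that case we use the three blocks of size one, which are independent of each other and of the labels. Given a category of probability $\pi_0$, the factor of such a block has a log-concave density bounded by $1/(\sqrt\pi\,\pi_0)$. The total variation of this density is twice its maximum, so its expectation is at most $2(M+1)/\sqrt\pi\le3M$. By (14), the weighted sum of the three factors has expected conditional information at most $14DM^2$.

Combining the cases, and using $M\le DN$ and $1/w\le6N$,
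$$\mathbb EJ\le\frac{\epsilon^2}{\alpha^2}\Big(\frac{8\pi^2}{\eta w^2}+\frac{14M^2}{D^2}\Big)\le\frac{CN^2}{\eta^2DK}\le\frac C{\Lambda_0}.\tag{15}$$

**Step 5: Hellinger distance.** The observed vector is a function of $(\mathcal F,\mathcal F',W+V,W'+V')$. The collections $\mathcal F$ and $\mathcal F'$ are independent, and their law does not depend on $t$.

Condition on them, and let $f_1,f_2$ be the conditional densities of $W,W'$. The pair $(W+V,W'+V')$ has density
$$p_t(x,x')=\mathbb E_t[f_1(x-V)f_2(x'-V')].$$
Plackett's identity gives $\partial_tp_t=\mathbb E_t[\dot f_1(x-V)\dot f_2(x'-V')]$. By Cauchy–Schwarz,
$$\iint\frac{(\partial_tp_t)^2}{p_t}\le\iint\mathbb E_t\Big[\frac{\dot f_1^2}{f_1}(x-V)\,\frac{\dot f_2^2}{f_2}(x'-V')\Big]\,dx\,dx'=JJ'.$$
Integrating $\partial_t\sqrt{p_t}$ in $t$ yields $H^2(p_t,p_0)\le t^2JJ'/4$.

Average over $\mathcal F,\mathcal F'$ and apply (15). By data processing, the two laws of $Y$ satisfy $H^2\le C\kappa^2/\Lambda_0^2$. The hypotheses imply $\Lambda_0\ge1$, so this bound is at most $1$ for $\kappa\le c$. Section D.1 now proves the lemma. ∎

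### D.3. Choice of Parameters

For part (b), apply Lemma 4 with $R=1$, $N=M$ and $D=\lfloor d/14\rfloor$.

For part (c), put $N=\lfloor\sqrt K/100\rfloor\ge\sqrt K/200$ and $R_i=2^{-i}\sqrt{(\log d)/200}$. The intervals $(R_i,2R_i)$ with $0\le i\le\lfloor M/N\rfloor$ are disjoint, so one of them contains at most $N$ thresholds. Its left endpoint $R$ satisfies
$$\frac{\log d}{200}\ge R^2\ge\frac{\log d}{200}\,e^{-300M/\sqrt K}\ge\frac{\sqrt{\log d}}{200}.$$

Take $D=\lfloor e^{100R^2}\rfloor\le\sqrt d$. Since $K/N^2\ge10^4$ and $M/N\le\log\log d$, all hypotheses of Lemma 4 hold for $d\ge d_0$. Moreover $\Lambda_0\ge e^{92R^2}$, so
$$\Lambda_0^2\ge d^{\frac12\exp(-300M/\sqrt K)}.$$
This completes the proof of Theorem 3. ∎

## Appendix E. Proof of Corollary 1

**Lower bounds.** Those in (i) and (ii) follow directly from Theorem 3. For (iii), use Theorem 3(b) when $M^2\le K/(72\log d)$ and Theorem 3(a) otherwise.

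**Upper bounds in (i) and (iii).** Use the logistic grid with $M$ points, which is symmetric. By Proposition 1(a) and (c), condition (A-1) holds on the whole class with a universal $c_0$, and
$$\Lambda\le\bar\Lambda:=C(1+dK/M^2).$$
Let $n$ be a large constant multiple of $\bar\Lambda^2\kappa^{-2}\log p$. Since $d\kappa\le1$, Theorem 1(b) applies and gives $\mathrm{Err}\le\kappa$.

If also $\kappa\le M^{-4}$, this choice of $n$ gives $dKr\le M^{-2}$. Since $\|\omega_j\|_1^2\le(d+1)K\Omega_{jj}$, Theorem 1(a) then gives $\mathrm{Err}\le\kappa$ as well.

**Upper bound in (ii).** Take the logistic grid with $\lceil\sqrt K\rceil$ points and add the thresholds
$$\pm\big\{(1+\eta_0/\sqrt K)^a-1\big\},\qquad a=0,1,2,\dots,$$
stopping at the first that exceeds $T$. This scale is symmetric and satisfies (A-2). It has at most $C\sqrt K\log(1+T)\le C\sqrt K\log\log d$ thresholds.

Proposition 1 gives a universal $c_0$ and $\Lambda\le Cd$. Let $n$ be a large constant multiple of $\kappa^{-2}\log p$. Since $d^4\kappa\le1$, Theorem 2 applies and gives $\mathrm{Err}\le C(r+d^4r^2)\le\kappa$. ∎
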